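# THE COORDINATION COMPLEXITY OF MIXED FRACTIONAL PACKING AND COVERING WITH PARALLEL APPROXIMATE BLOCK SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M_p$ convex packing constraints and $M_c$ concave covering constraints over a convex set. The set is accessible only through a block solver that minimizes the Lagrangian to relative tolerance $t$, and in one round a coordinator may submit $Q$ price vectors. Let the accuracy $\epsilon\le 1/2$ be fixed, let $t\le\epsilon/30$, and let $Q$ be at most polynomial in $M=M_p+M_c$. We prove that, up to polylogarithmic factors,
$$M/Q+M_p^{1/2}+M_c^{1/3}+tM_p+t^2M_c$$
rounds are necessary and sufficient for a randomized algorithm. The upper bound is independent of the width and has overhead $O(M)$ per call. Thus covering constraints parallelize polynomially better than packing constraints, and they tolerate a polynomially cruder solver.

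**Keywords:** Price-directive decomposition, parallel algorithms, oracle complexity.

## 1 Introduction

Let $B$ be a nonempty compact convex set. Let $f:B\to\mathbb R_+^{M_p}$ have continuous convex components and let $g:B\to\mathbb R_+^{M_c}$ have continuous concave components. Problem $(MPC_\epsilon)$ asks for a point $x\in B$ with
$$f(x)\le(1+\epsilon)\mathbf 1,\qquad g(x)\ge(1-\epsilon)\mathbf 1,$$
or for a correct report that no $x\in B$ satisfies $f(x)\le\mathbf 1$ and $g(x)\ge\mathbf 1$. We assume $M_p,M_c\ge1$ and put $M=M_p+M_c$. Pure packing and pure covering are the cases $g\equiv1$ and $f\equiv1$.

Plotkin, Shmoys and Tardos [17] gave price-directive algorithms whose iteration counts depend on the width. For the pure problems, Grigoriadis et al. [10, 11] obtained width-independent counts that are nearly linear in $M$. Young [18] asked for a width-independent algorithm for the abstract mixed problem. Jansen [12] gave one with $O(M\epsilon^{-2}\ln(M/\epsilon))$ coordination steps, and this bound was refined in [7, 13]. Lower bounds for methods that use one price vector per step appear in [10, 14]. Recent work treats many blocks of bounded width [15] and explicitly given matrices [6].

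The width-independent oracle algorithms above make their calls one after another, and their bounds are at least linear in $M$. We ask how far this sequence can be shortened by solving many block problems at once.

The closest results concern parallel convex optimization [1, 3, 8]. In particular, minimizing an $\ell_\infty$-Lipschitz function over the $n$-cube to constant accuracy takes $\tilde\Theta(n^{1/3})$ rounds, by Nemirovski [16] and Chakrabarty et al. [4]. These upper bounds assume exact or unbiased subgradients. They also depend on a Lipschitz constant, which for a Lagrangian dual is a form of width.

**New Results:** We use the plain optimization oracle of Young's question, with a relative tolerance. For prices $p,q\ge0$, the approximate block solver $ABS(p,q,t)$ returns $\hat x\in B$, together with $f(\hat x)$ and $g(\hat x)$, such that
$$p^Tf(\hat x)-q^Tg(\hat x)\le(1+t)\,p^Tf(x)-(1-t)\,q^Tg(x)\quad\text{for all }x\in B.\tag{1}$$
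The solver may be any fixed measurable map with this property, and it is the only access to the instance. A *round* consists of at most $Q$ calls whose prices depend only on earlier rounds and on random coins. Define
$$\mathcal R=\frac MQ+M_p^{1/2}+M_c^{1/3}+tM_p+t^2M_c .$$

**THEOREM 1** *Let $\epsilon\in(0,1/2]$, $0\le t\le\epsilon/30$ and $Q\ge1$. There is a randomized algorithm that solves $(MPC_\epsilon)$ with probability at least $1-\epsilon/M$ in*
$$O\big((\epsilon^{-1}\ln(M/\epsilon))^8\,\mathcal R\big)$$
*rounds. Apart from forming the final convex combination, it uses $O(M)$ operations per call.*

Here real arithmetic, elementary functions and the sampling of a truncated normal variable have unit cost.

**THEOREM 2** *Let $\epsilon\in(0,1/2]$, $0\le t\le1$ and $Q\ge1$. A randomized algorithm that solves $(MPC_\epsilon)$ with probability at least $2/3$, for every instance and every solver of tolerance $t$, needs $\Omega(\mathcal R/\ln(MQ))$ rounds. This holds already for linear constraints over a polytope.*

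Table 1 lists the consequences for the pure problems. In both cases the least possible number of rounds is attained with $\tilde O(M)$ calls in total.

| | packing | covering |
|---|---|---|
| least number of rounds | $M^{1/2}$ | $M^{1/3}$ |
| calls per round needed to attain it | $M^{1/2}$ | $M^{2/3}$ |
| tolerance needed to attain it | $M^{-1/2}$ | $M^{-1/3}$ |

*Table 1. Fixed $\epsilon$ and polynomial $Q$, up to polylogarithmic factors.*

The solver in [12] minimizes $p^Tf$ under one aggregated covering constraint. That constraint is vacuous on our hard packing instances, so Lemma 15 applies to this solver too. Hence, for fixed $\epsilon$ and the tolerance $\Theta(\epsilon)$ used in [12], polynomially many parallel calls can save only a polylogarithmic factor.

**Main Ideas:** We multiply each price by independent noise. This is a multiplicative form of randomized smoothing [1, 3, 4, 8]. One batch of answers then remains usable until the prices have moved a certain relative Euclidean distance.

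The batches are centered at accumulated past prices plus a small multiple of the current prices. This is an accelerated scheme with damped momentum, in the spirit of [2]. As in [5], a less accurate solver allows less acceleration.

Three further ingredients give the result.

* Covering prices can fall quickly but can rise only slowly. They are therefore dominated by their own history, and this produces the exponent $1/3$. Packing prices have no such property.
* The potential is exponential on one side and logarithmic on the other. It pays for the movement of both kinds of prices in a single loop, so the two costs add.
* Block solutions are rescaled by a factor that grows with the packing prices. This removes the width, and the growth only helps the potential.

The lower bounds use chains of hidden columns in the manner of [16].

## 2 Potential function and price vectors

Let $P$ and $C$ index the packing and covering constraints. Inequalities and quotients of vectors are componentwise, and $\circ$ is the componentwise product. Put
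$$v^+(x)=(f(x),\mathbf 1),\quad v^-(x)=(\mathbf 1,g(x)),\quad v=v^+-v^-,\quad \bar v=v^++v^-.$$
If the instance is feasible, then by (1) the answer to $w=(p,q)$ satisfies $w^Tv(\hat x)\le t\|w\|_1$. An answer that violates this inequality is a *certificate* of infeasibility.

We use the parameters
$$\eta=\frac{\epsilon}{30},\quad L=c\ln\frac M\epsilon,\quad A^*=\frac L\eta,\quad \Lambda=6L,\quad V=3\Lambda A^*,\quad K=10V,$$
$$W=\frac{3M^2V}{\eta},\qquad r=\frac{\eta^2}{32L},\qquad t_0=\frac{\eta}{63K}.$$
The absolute constant $c\ge3$ is chosen so that
$$e^L\ge\max\{7M,\ M\Lambda,\ M/t_0,\ 4WA^*\}.\tag{2}$$
This is possible because the right side is $O((ML/\epsilon)^3)$ and $M/\epsilon\ge4$.

Until Section 4.2 we fix $\tau\in[1/M,1]$ and assume $t=\tau t_0$. In particular $t\ge e^{-L}$.

### 2.1 Potential function

Let $M_i=M_p$ for $i\in P$ and $M_i=M_c$ for $i\in C$. Define
$$z_i(s)=\frac1{M_i}\begin{cases}e^s&s\ge0,\\ 1/(1-s)&s\le0,\end{cases}\qquad\quad \Phi(S)=\sum_i\int_0^{S_i}z_i(s)\,ds,$$
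and write $z(S)=(z_i(S_i))_i$. Note that
$$(\ln z_i)'=\min\{1,M_iz_i\}.\tag{3}$$

For $\pi\in\mathbb R^P_+$ define the *scale* $\nu(x)=1+\pi^Tf(x)$, and for $w\ge0$ let
$$h_\pi(w)=\min_{x\in B}\frac{\min\{0,w^Tv(x)\}}{\nu(x)},\qquad \rho_\pi(w)=\max_{x\in B}\frac{w^T\bar v(x)}{\nu(x)}.$$
The function $\rho_\pi$ is monotone and positively homogeneous.

Let $\sigma=\eta/(2\sqrt L)$ and $Z_i=\exp(\sigma\xi_i)$, where the $\xi_i$ are independent standard normal variables conditioned on $|\xi_i|\le2\sqrt L$. Thus $e^{-\eta}\le Z_i\le e^\eta$. The smoothed dual function is
$$H_\pi(w)=\mathbb E\,h_\pi(w\circ Z).$$
It is nonpositive, concave in $w$, and nondecreasing in $\pi$. Our potential is $\Phi(S)-H_\pi(Y)$, where $S$ accumulates constraint violations and $Y$ accumulates prices. The algorithm never evaluates it.

### 2.2 Price vectors

A standard parametric search lets us optimize the rescaled objective.

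**LEMMA 3** *There is a procedure $\mathrm{Price}_\pi(w)$ that makes $O(L)$ successive calls and returns a point $\hat x$ or a certificate. Put $y^\pm(w)=v^\pm(\hat x)/\nu(\hat x)$ in the first case and $y^\pm(w)=0$ in the second, and let $y=y^+-y^-$. If $\rho_\pi(w)\le K$ and $\|w\|_1\le K$, then*
$$w^Ty(w)\le h_\pi(w)+4tK.$$

*Proof.* Let $w=(p,q)$ and $\psi(x)=w^Tv(x)/\nu(x)\ge-K$. For $\mu\in[0,K]$, let $x_\mu$ be the answer to $(p+\mu\pi,q)$. By (1), every $x\in B$ satisfies
$$\nu(x_\mu)\,(\psi(x_\mu)+\mu)\le\nu(x)\,(\psi(x)+\mu+2tK).$$
So either $\psi(x_\mu)\le-\mu$, or $h_\pi(w)\ge-\mu-2tK$.

Bisect $[0,K]$ until the interval has length at most $tK$. Move the left end to $\mu$ if $\psi(x_\mu)\le-\mu$, and move the right end otherwise. The final left end $\mu$ satisfies $h_\pi(w)\ge-\mu-3tK$. Return $x_\mu$. If $\mu>0$, then $\psi(x_\mu)\le-\mu$. If $\mu=0$, then $x_0$ is a certificate or $\psi(x_0)\le tK$. The claim follows in each case. ∎

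The next lemma is the usual analysis of the Gaussian mechanism [9].

**LEMMA 4** *Let $X,X'>0$ satisfy $\|(X'-X)/X\|_2\le2r$, and let $\chi$ be a measurable function with values in $[0,1]$. Then*
$$\mathbb E\,\chi(X'\circ Z)\le e^\eta\,\mathbb E\,\chi(X\circ Z)+e^{-L},$$
*and the same holds with $X$ and $X'$ exchanged.*

*Proof.* First omit the conditioning. The logarithms of the two random vectors are then normal with covariance $\sigma^2I$. Their means are at distance $s\sigma\le4r$, so $s\le\eta/(4\sqrt L)$. Under either law, its log-likelihood ratio against the other is normal with mean $s^2/2$ and variance $s^2$. It therefore exceeds $\eta$ with probability at most $e^{-2L}$.

Conditioning changes each law by at most $2Me^{-2L}$ in total variation. The total additive error is at most $7Me^{-2L}\le e^{-L}$. ∎

Finally, for positive numbers $z,z^0$ we use the over-relaxed price
$$u(z,z^0)=\frac{2z^2}{z+z^0},$$
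applied componentwise to vectors. Direct calculation gives
$$\frac{3z-z^0}2\le u\le2z,\qquad |u-z^0|\le2|z-z^0|,\qquad 1\le\frac{\partial\ln u}{\partial\ln z}\le2.\tag{4}$$

## 3 The approximation algorithm

Let $N=\lceil2\tau MK/\eta\rceil$ and $d(x)=e^{-6\eta}v^+(x)-e^{6\eta}v^-(x)$.

**(1)** Eliminate covering constraints as in Lemma 5. Set $S:=0$ and $A:=1/W$. Set $Y_i:=1/M_p$ for $i\in P$ and $Y_j:=A/M_c$ for $j\in C$.

**(2)** While $A<A^*$, perform a *phase*:

* **(2.1)** Set $S^0:=S$, $Y^0:=Y$, $z^0:=z(S)$, and
$$b:=\min\{A/2,1/8\},\quad a:=\tau b,\quad \delta:=a/N,$$
$$\pi:=(Y^0_P+z^0_P/8)/V,\qquad X:=Y^0+az^0.$$
* **(2.2)** For $n=1,\dots,\min\{Q,N\}$ in parallel, draw an independent copy $Z^n$ of $Z$ and compute $x_n:=\mathrm{Price}_\pi(X\circ Z^n)$.
* **(2.3)** For $n=1,\dots,\min\{Q,N\}$ in turn, perform a *step*:
  * **(2.3.1)** If $x_n$ is a certificate, report infeasibility and stop.
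  * **(2.3.2)** Set $u:=u(z(S),z^0)$ and $Y:=Y+\delta u$.
  * **(2.3.3)** Give $x_n$ the weight $\beta:=\delta/\nu(x_n)$. Set $S:=S+\beta d(x_n)$ and $A:=A+\delta$.
  * **(2.3.4)** (Stopping rule.) If $\|a(z(S)-z^0)/X\|_2>r$, end the phase.

**(3)** Take the weighted average of the points used in the steps, and restore the eliminated constraints.

### 3.1 Initial elimination

As in [12], a covering constraint that can be greatly oversatisfied is set aside and restored at the end.

**LEMMA 5** *With $M_c$ nonadaptive calls we can replace some functions $g_j$ by the constant $1$, so that*
$$g_j(x)\le\frac{3M}\eta\,(1+\|f(x)\|_1)\qquad\text{for all }j\in C,\ x\in B.\tag{5}$$
*The new instance has a solver of tolerance $t$. Any point with $f\le(1+23\eta)\mathbf 1$ and $g\ge(1-16\eta)\mathbf 1$ in the new instance yields a solution of the original $(MPC_\epsilon)$.*

*Proof.* Let $\theta=\eta/M$. Let $x^j$ be the answer to $p=\mathbf 1$, $q=\theta\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. If $\theta g_j(x^j)<1+\|f(x^j)\|_1$, then (1) gives
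$$-1<\tfrac32\|f(x)\|_1-\tfrac12\theta g_j(x)\quad\text{for all }x,$$
which implies (5). Otherwise we replace $g_j$ by $1$. The new solver calls the old one with $q_j=0$ for these indices.

For each eliminated $j$ put $\alpha_j=1/g_j(x^j)$. Then $\alpha_j\le\theta$ and $\alpha_jf(x^j)\le\theta\mathbf 1$. Given a point $x$ as in the statement, take $(1-\sum\alpha_j)x+\sum\alpha_jx^j$. This point satisfies the eliminated constraints. Its packing values are at most $1+24\eta$, and its other covering values are at least $1-17\eta$. ∎

The new instance is a relaxation, so its certificates are valid for the original. We assume (5) through Section 4.1.

### 3.2 Invariants

**LEMMA 6** *In every run of the algorithm:*

*(a) $Y$ and $\pi$ never decrease. In particular $Y_i\ge1/M_p$ for $i\in P$.*

*(b) For $j\in C$, every phase has $Y_j^0\ge bz_j^0$, and $z_j(S_j)\le2z_j^0$ throughout the phase.*

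*(c) At most $9A^*N/\tau$ steps are completed.*

*(d) $\Phi(S)\ge\|z(S)\|_1-2-2L$ at all times, and initially $-H_\pi(Y)\le3$.*

*Proof.* Consider a phase that increases $A$ by $\Delta\le b\le1/8$. In one step a packing coordinate of $S$ falls by at most $2\delta$, and a covering coordinate rises by at most $\delta$. By (3), the same bounds hold for $\ln z$.

(a) The vector $Y$ increases because $u>0$. For $i\in P$ we have $z_i\ge(1-2\Delta)z_i^0\ge\frac34z_i^0$ throughout the phase. By (4), $Y_i$ rises by at least $\frac58\Delta z_i^0$, whereas $z_i/8$ falls by at most $\frac14\Delta z_i^0$. So $\pi_i$ does not decrease.

(b) The second claim holds since $e^\Delta\le2$. The first holds initially. Let $z_j'$ and $Y_j'$ be the values at the end of a phase. All earlier values of $z_j$ in the phase are at least $e^{-\Delta}z_j'$. By induction and (4),
$$Y_j'\ge(b-\tfrac\Delta2)z_j^0+\tfrac32\Delta e^{-\Delta}z_j'\ge(b+\Delta)e^{-\Delta}z_j'\ge(b+\tfrac\Delta2)z_j'.$$
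The next value of $b$ is at most $b+\Delta/2$.

(c) The phase has $(N/\tau)(\Delta/b)$ steps. With $A$ taken at its start, $\Delta/b\le4\ln(1+\Delta/A)+8\Delta$. By (2), the sum of these bounds over all phases is at most $4L+8A^*+1\le9A^*$.

(d) By (a), $\pi_i\ge1/(MV)$. So (5) gives $v^-(x)/\nu(x)\le W\mathbf 1$. Hence $1-S_i\le4WA^*\le e^L$, and
$$\int_0^{S_i}z_i(s)\,ds\ge z_i(S_i)-\frac{1+L}{M_i}.$$
Summing over $i$ proves the first claim. Initially $Y^Tv^-(x)/\nu(x)\le2$ for all $x$, so $-H_\pi(Y)\le2e^\eta\le3$. ∎

At any moment of a phase, define its *dissipation* $D=\sum_iD_i$ by
$$D_i=\int_{S_i^0}^{S_i}\big(u(z_i(s),z_i^0)-z_i(s)\big)\,ds.$$
Write $z_i=z_i(S_i)$ and $\bar z_i=\max\{z_i,z_i^0\}$. Substituting $\omega=z_i(s)$ and using (3), we obtain
$$D_i=\int_{z_i^0}^{z_i}\frac{\omega-z_i^0}{\omega+z_i^0}\max\Big\{1,\frac1{M_i\omega}\Big\}d\omega\ \ge\ \frac{(z_i-z_i^0)^2}{4\bar z_i}\max\Big\{1,\frac1{M_i\bar z_i}\Big\}.\tag{6}$$

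Let $\Gamma$ be the total dissipation of the completed phases and the current one. We call the state of the algorithm *good* if
$$\|z(S)\|_1-H_\pi(Y)+\Gamma\le\Lambda.\tag{7}$$
All three terms are nonnegative. The initial state is good by Lemma 6(d). Starting a new phase preserves goodness, since $\pi$ does not decrease.

**LEMMA 7** *Suppose that all states up to the start of a phase are good, and let $U=Y^0+bz^0$. Then $\|\pi\|_1\le1$, $\|U\|_1\le V$ and $\rho_\pi(U)\le K/2$.*

*Proof.* Every earlier step had $\|u\|_1\le2\Lambda$. Therefore
$$\|Y^0\|_1+\|z^0\|_1/8\le2+2\Lambda A^*+\Lambda/8\le V.$$
This proves the first two claims.

Fix $x\in B$. Since $U_P\le V\pi$, we have $U_P^Tf(x)+\|U\|_1\le V\nu(x)$. In particular $(Y^0)^Tv^+(x)\le V\nu(x)$. Hence
$$\Lambda\ge-H_\pi(Y^0)\ge e^{-\eta}\,\frac{(Y^0)^Tv^-(x)}{\nu(x)}-e^\eta V,$$
and so $(Y_C^0)^Tg(x)\le2V\nu(x)$. Lemma 6(b) gives $U_C\le2Y^0_C$. Thus
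$$U^T\bar v(x)=U_P^Tf(x)+\|U\|_1+U_C^Tg(x)\le5V\nu(x).\qquad∎$$

### 3.3 The effect of one step

Consider step $n$ of a phase, and suppose that all earlier states are good. Let $u=u(z(S),z^0)$, evaluated before the step. Define
$$X'=Y^0+au,\qquad \zeta=\delta\,u^T\big(e^{-2\eta}y^+(X\circ Z^n)-e^{2\eta}y^-(X\circ Z^n)\big).$$
The sample $Z^n$ is independent of the earlier steps. Let $\bar\zeta$ be the expectation of $\zeta$ conditioned on those steps.

The stopping rule has not yet ended the phase, so (4) gives $\|(X'-X)/X\|_2\le2r$. Since $X\le U$, each of the vectors $au$, $X\circ Z$ and $X'\circ Z$ is at most $2U$. By Lemma 7, $\rho_\pi(au)\le K$, and Lemma 3 applies at $X\circ Z$ and at $X'\circ Z$.

**LEMMA 8** *Under this assumption $|\zeta|\le\eta$. A completed step changes each $\ln z_i$ by at most $\eta$, and it increases $\Phi(S)+\Gamma$ by at most $\ln(1+\zeta)$.*

*Proof.* Since $\tau M\ge1$, we have $|\zeta|\le2\rho_\pi(au)/N\le2K/N\le\eta$.

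By Lemma 7, $|d_i(x)|/\nu(x)\le2\bar v_i(x)/\nu(x)\le K/U_i$. So $S_i$ changes by at most $\delta K/U_i$. For $i\in P$ this is at most $\delta KM\le\eta$, and $\ln z_i$ is $1$-Lipschitz. For $j\in C$, (3) and Lemma 6(b) show that $(\ln z_j)'\le2Mz_j^0\le2MU_j/b$ on the interval traversed. Thus $\ln z_j$ changes by at most $2\tau MK/N\le\eta$.

The increase of $\Phi+\Gamma$ is the sum over $i$ of the integrals of $u(z_i(s),z_i^0)$ along the step. By (4), each integrand is within a factor $e^{2\eta}$ of $u_i$. The step in $S$ equals $\delta(e^{-6\eta}y^+-e^{6\eta}y^-)$. Hence the increase is at most
$$\delta u^T(e^{-4\eta}y^+-e^{4\eta}y^-)\le\zeta-\eta|\zeta|\le\ln(1+\zeta).\qquad∎$$

**LEMMA 9** *Under the same assumption, $N\bar\zeta\le H_\pi(X')-H_\pi(Y^0)+7tK$.*

*Proof.* Let $\chi^\pm(w)=au^Ty^\pm(w)\in[0,K]$, and take $w=X'\circ Z$. Lemma 3 gives $h_\pi(w)\ge w^Ty(w)-4tK$. The definition of $h_\pi$ gives $h_\pi(Y^0\circ Z)\le(Y^0\circ Z)^Ty(w)$. Subtracting,
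$$h_\pi(X'\circ Z)-h_\pi(Y^0\circ Z)\ge e^{-\eta}\chi^+(w)-e^\eta\chi^-(w)-4tK.$$
Take expectations and apply Lemma 4 to $\chi^\pm/K$. This yields
$$H_\pi(X')-H_\pi(Y^0)\ge\mathbb E\big[e^{-2\eta}\chi^+(X\circ Z)-e^{2\eta}\chi^-(X\circ Z)\big]-4tK-3e^{-L}K.$$
The expectation equals $N\bar\zeta$, and $e^{-L}\le t$. ∎

### 3.4 The stopping rule

The two kinds of constraints contribute different powers of $\tau$ to the next bound. This is the source of the two exponents in Theorem 1.

**LEMMA 10** *Suppose that the stopping rule ends a phase and that all states up to then are good. Then the phase has dissipation*
$$D\ge\frac{r^2}{\tau M_p+16\tau^2M_c}.$$

*Proof.* Let $i\in P$. Before the last step, $az_i\le az_i^0+rX_i\le(1+r)X_i$. So Lemma 8 gives $a\bar z_i\le2X_i$ after that step. Also $X_i\ge1/M_p$. By (6),
$$\Big(\frac{a(z_i-z_i^0)}{X_i}\Big)^2\le\frac{4a^2\bar z_i}{X_i^2}D_i\le8aM_pD_i\le\tau M_pD_i.$$
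For $j\in C$, Lemma 6(b) gives $X_j\ge bz_j^0\ge b\bar z_j/2$. By (6),
$$\Big(\frac{a(z_j-z_j^0)}{X_j}\Big)^2\le\frac{4M_ca^2\bar z_j^2}{X_j^2}D_j\le16\tau^2M_cD_j.$$
The left sides sum to more than $r^2$. ∎

### 3.5 The convex combination

**LEMMA 11** *Let points $x_k\in B$ have weights $\beta_k>0$. Put*
$$m=\sum\beta_k,\qquad F=\sum\beta_kf(x_k),\qquad G=\sum\beta_kg(x_k).$$
*If $\sum\beta_kd(x_k)\le L\mathbf 1$, then $F\le(2m+2L)\mathbf 1$. If moreover $m\ge A^*/4$, then the weighted average $\bar x$ satisfies $f(\bar x)\le(1+23\eta)\mathbf 1$ and $g(\bar x)\ge(1-16\eta)\mathbf 1$.*

*Proof.* The hypothesis gives
$$F_i\le e^{12\eta}m+2L\le(1+15\eta)m+2L,\qquad G_j\ge(1-12\eta)m-L.$$
For the second claim use $L/m\le4\eta$, $f(\bar x)\le F/m$ and $g(\bar x)\ge G/m$. ∎

## 4 Analysis of the approximation algorithm

### 4.1 The number of rounds

**THEOREM 12** *Let $\tau\in[1/M,1]$ and $t=\tau t_0$. With probability at least $1-e^{-L}$, the algorithm solves $(MPC_\epsilon)$ within*
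$$O\Big(\frac{L^4}{\epsilon^3}\cdot\frac MQ+\frac{L^2}{\epsilon\tau}+\frac{L^4}{\epsilon^4}\,(\tau M_p+\tau^2M_c)\Big)$$
*rounds.*

*Proof.* Follow the run until it ends or first reaches a state that is not good. The running product of the factors $(1+\zeta)e^{-\bar\zeta}$ over its steps is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-L}$ we have at all times
$$\sum\ln(1+\zeta)\le\sum\bar\zeta+L.\tag{8}$$
Assume (8) from now on.

*All states are good.* After $n\le N$ steps of a phase,
$$Y=\Big(1-\frac nN\Big)Y^0+\frac1N\sum_{k\le n}X_k',$$
where $X'_k$ is the vector $X'$ of step $k$. Concavity and Lemma 9 give
$$\sum_{k\le n}\bar\zeta_k\le H_\pi(Y)-H_\pi(Y^0)+7tKn/N.$$
Add these inequalities over the phases. Between phases $H_\pi(Y)$ does not decrease, and its initial value is at least $-3$. By Lemma 6(c), the error terms total at most $63tKA^*/\tau=L$. With Lemma 8 and (8) we obtain
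$$\Phi(S)+\Gamma\le H_\pi(Y)+3+2L.$$
By Lemma 6(d), the left side of (7) is at most $4L+5\le\Lambda$. Thus a state whose predecessors are all good is itself good.

*The output is correct.* A report of infeasibility is always correct. Otherwise (7) gives $S_i\le\ln(M\Lambda)\le L$ at the end. Let $\pi$ be the vector of the last phase. It dominates all earlier ones, and $\|\pi\|_1\le1$. By the first part of Lemma 11,
$$A^*-1\le\sum_{\text{steps}}\delta=\sum_{\text{steps}}\beta\,\nu(x_n)\le m+\pi^TF\le3m+2L.$$
Hence $m\ge A^*/4$, and Lemmas 11 and 5 apply.

*The count.* Every phase has $N$ steps, has $Q$ steps, is ended by the stopping rule, or is the last phase. By Lemma 6(c), Lemma 10 and $\Gamma\le\Lambda$, the number of phases is at most
$$\frac{9A^*}\tau+\frac{9A^*N}{\tau Q}+\frac{\Lambda(\tau M_p+16\tau^2M_c)}{r^2}+1.$$
Here $N/\tau=O(ML^2/\epsilon^2)$. Each phase takes $O(L)$ rounds, and the elimination takes $\lceil M_c/Q\rceil$ rounds. ∎

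### 4.2 Large tolerances and the proof of Theorem 1

For $t>t_0$ a sequential method suffices. The following argument is not new (compare [13, 18]). We include it to cover the solver (1).

**LEMMA 13** *If $t\le\eta$, then $O(ML/\epsilon^2)$ successive calls solve $(MPC_\epsilon)$.*

*Proof.* Maintain $m,F,G$ as in Lemma 11, and let $S=\sum\beta_kd(x_k)$. Call an index *active* if it is a packing index, or a covering index with $G_j<A^*$.

While $m<A^*/4$, call the solver with $w_i=e^{S_i}$ on the active indices and $w_i=0$ elsewhere. Stop if the answer $\hat x$ is a certificate. Otherwise $w^Tv(\hat x)\le\eta\|w\|_1\le\eta w^T\bar v(\hat x)$, and we add $\hat x$ with weight
$$\beta=\frac{\eta}{2\max_{i\text{ active}}\bar v_i(\hat x)}.$$
Each active $S_i$ changes by at most $\eta$. So the sum of $e^{S_i}$ over the active indices increases by at most
$$\beta w^T\big(e^{-5\eta}v^+(\hat x)-e^{5\eta}v^-(\hat x)\big)\le0.$$
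Active indices therefore have $S_i\le\ln M$, and inactive ones have $S_j\le m-G_j\le0$. Lemma 11 shows that the final average is a solution.

Every call raises $F_i+m$ or $G_j+m$ by $\eta/2$ for some active index. These quantities are $O(A^*)$ while the index is active, so there are $O(MA^*/\eta)$ calls. ∎

*Proof of Theorem 1.* Note that $1/t_0=O(L^2/\epsilon^2)$. If $t>t_0$, then $M\le(tM_p+t^2M_c)/t_0^2$, and Lemma 13 gives the claim. Otherwise choose
$$\tau=\max\Big\{\frac t{t_0},\ \frac1{M_p^{1/2}+M_c^{1/3}}\Big\}\in[1/M,1].$$
The solver also has tolerance $\tau t_0$, and
$$\frac1\tau\le M_p^{1/2}+M_c^{1/3},\qquad \tau M_p\le M_p^{1/2}+\frac{tM_p}{t_0},\qquad \tau^2M_c\le M_c^{1/3}+\frac{t^2M_c}{t_0^2}.$$
Apply Theorem 12, aborting the run if it exceeds the bound there. Each call, step and phase initialization costs $O(M)$ operations. ∎

## 5 Lower bounds

A *packing instance* has $B\subset\mathbb R^n_+$ with $n=M_p$, $f(x)=x$ and $g\equiv\mathbf 1$. A *covering instance* has $n=M_c$, $f\equiv\mathbf 1$ and $g(x)=x$. Our solvers ignore the prices of the constant constraints. One round is always necessary, so we may assume that $n$, and the bound to be proved, exceed any given constant.

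Each construction has a random ordered list of vectors, called *columns*, with convex hull $B_0$. Given a price vector, the solver for $B_0$ may discard some columns. It returns the first best column among the rest.

Let $B_1=\operatorname{conv}(B_0\cup\{\mathbf 1\})$, which is feasible. Its solver gives the same answer as the solver for $B_0$, unless $\mathbf 1$ is strictly better, in which case it returns $\mathbf 1$. This preserves the tolerance.

To rule out a given number of rounds, it suffices to show:

* **(i)** With probability at least $0.9$, the set $B_0$ contains no solution for $\epsilon=1/2$.
* **(ii)** A deterministic algorithm with that many rounds, run on $B_1$, receives $\mathbf 1$ with probability at most $0.1$.

Indeed, by (i) a correct randomized algorithm reports infeasibility on $B_0$ with probability at least $0.6$. By (ii) it then does so on $B_1$ with probability at least $0.5$, a contradiction.

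### 5.1 The total number of calls

**LEMMA 14** *Packing instances and covering instances each require $\Omega(n/\ln n)$ calls, even for $t=0$.*

*Proof.* No columns are discarded.

For packing, let $J$ be a uniformly random set of $k=\lfloor n/4\rfloor$ indices, and take the columns $2k\mathbf 1_i$ for $i\in J$. Every point of $B_0$ has a coordinate that is at least $2$. A price vector $p$ is answered by $\mathbf 1$ only if $2kp_i>\|p\|_1$ for all $i\in J$. At most $n/2$ indices satisfy this inequality. For fixed $p$ the probability is therefore at most $2^{-k}$.

For covering, let $J$ be a uniformly random set of $\lceil n/2\rceil$ indices. Take the columns $\frac n8\mathbf 1_i$ for all $i$, and $2n\mathbf 1_i$ for $i\in J$. In any point of $B_0$ the coordinates outside $J$ sum to at most $n/8$, so one of them is at most $3/8$. A price vector $q$ is answered by $\mathbf 1$ only if $\|q\|_\infty<8\|q\|_1/n$ and $J$ avoids
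$$I=\{i:q_i\ge\|q\|_1/(2n)\}.$$
The set $I$ carries at least half of $\|q\|_1$, so the first condition forces $|I|\ge n/16$. For fixed $q$ the probability is at most $2^{-n/16}$.

In both cases every answer other than $\mathbf 1$ comes from a fixed set of at most $2n$ vectors. So a deterministic algorithm with $s$ calls has at most $s(2n)^s$ possible queries up to the first one answered by $\mathbf 1$. A union bound proves (ii) when $s$ is a small multiple of $n/\ln n$. ∎

### 5.2 Packing constraints

**LEMMA 15** *Packing instances require $\Omega\big((n^{1/2}+tn)/\ln(nQ)\big)$ rounds.*

*Proof.* Let $T=\lfloor\max\{\sqrt n/4,\ tn/16\}\rfloor$ and $\kappa=\max\{t,1/T\}$. Choose indices $i_1,\dots,i_T$ independently and uniformly. Column $k$ is
$$2T\,\mathbf 1_{i_k}+\Big(\frac12+\frac k{4T}\Big)\mathbf 1.$$
Every convex combination gives weight at least $1/T$ to some column, so (i) holds.

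Call column $k$ *typical* for $p$ if $2Tp_{i_k}\le\kappa\|p\|_1/4$. At most $8T/\kappa\le n/2$ indices violate this inequality. So for fixed $p$ the columns are typical independently, each with probability at least $1/2$.

The solver discards all columns after the first typical one. The cost of that typical column exceeds the cost of any later column by at most
$$(\kappa-1/T)\|p\|_1/4\le t\|p\|_1/4.$$
All costs are at least $\|p\|_1/2$, so the solver has tolerance $t$. A typical column costs at most $\|p\|_1$, so $\mathbf 1$ is not returned when there is one.

Let $\ell=\lceil\log_2(10QT)\rceil$, and take a deterministic algorithm with at most $T/\ell$ rounds. Consider the auxiliary run in which round $j$ is answered from the first $j\ell$ columns only. Its queries in round $j$ depend only on the first $(j-1)\ell$ columns. So each of them has a typical column among the next $\ell$, except with probability at most $2^{-\ell}$.

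With probability at least $0.9$ this holds for all queries. The true run then coincides with the auxiliary run, which proves (ii). ∎

### 5.3 Covering constraints

**LEMMA 16** *Covering instances require $\Omega\big((n^{1/3}+t^2n)/\ln(nQ)\big)$ rounds.*

*Proof.* Let $\ell=c'\ln(nQ)$ for a large constant $c'$, and put
$$T=\big\lfloor\max\{(n/\ell)^{1/3},\ t^2n/\ell\}\big\rfloor,\qquad \kappa=\max\{t,\ 1/(2T)\}.$$
We may assume $T\ge2$. Note that $\kappa^2n/T\ge\ell/4$.

Let $J_1,\dots,J_T$ be independent random sets, each containing every index independently with probability $1/T$. The list begins with the *decoys* $\frac n{16}\mathbf 1_i$ for all $i$. It continues with the columns $c_k\mathbf 1_{J_k}$ for $k=1,\dots,T$, where $c_k=4T-2k$ and $\mathbf 1_{J_k}$ is the indicator vector.

Each index lies in no $J_k$ with probability at least $1/4$. With probability at least $0.9$ there are at least $n/5$ such indices. Only decoys cover them, so in any point of $B_0$ one of these coordinates is at most $5/16$. This proves (i).

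The zero price vector is always answered by the first decoy. Normalize any other price vector so that $\|q\|_\infty=1$. The best decoy then has value $n/16$. Write $q(J)=\sum_{i\in J}q_i$, and call column $k$ *typical* if
$$\Big|q(J_k)-\frac{\|q\|_1}T\Big|\le\frac{\kappa n}{128T}.$$
The variance of $q(J_k)$ is at most $n/T$. By Bernstein's inequality, for fixed $q$ a column fails to be typical with probability at most
$$2\exp\Big(-\frac{\kappa^2n}{3\cdot128^2\,T}\Big)\le\frac1{10QT^2}.$$

The solver keeps the first typical column, say $k$, and discards all other typical columns. To check its tolerance, let column $l>k$ be discarded. If $c_lq(J_l)\le n/16$, a decoy is at least as good. Otherwise $q(J_l)>n/(64T)$, and typicality gives $q(J_k)\ge(1-\kappa)q(J_l)$. Since $c_l\le(1-\frac1{2T})c_k$, it follows that
$$c_kq(J_k)\ge(1-t)\,c_lq(J_l).$$

If a typical column exists, then $\mathbf 1$ is not returned. For $\|q\|_1\le n/16$ a decoy is at least as good as $\mathbf 1$. For larger $\|q\|_1$, a typical column has value at least $2\|q\|_1-n/64\ge\|q\|_1$.

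Take a deterministic algorithm with at most $T$ rounds. Consider the auxiliary run in which round $j$ is answered from the decoys and columns $1,\dots,j$. Its queries in round $j$ are independent of $J_j,\dots,J_T$. With probability at least $0.9$, for every $j$ all of the columns $j,\dots,T$ are typical for all queries of round $j$.

In that event the true solver discards columns $j+1,\dots,T$ in round $j$ and does not return $\mathbf 1$. The two runs coincide, which proves (ii). ∎

*Proof of Theorem 2.* Lemma 14, applied with $n=\max\{M_p,M_c\}$, accounts for the term $M/Q$. Lemmas 15 and 16 account for the other four terms. The largest of the three bounds is at least a third of their sum. ∎

## 6 Concluding Remarks

For fixed accuracy, polynomial $Q$ and $t\le\epsilon/30$, Theorems 1 and 2 determine the randomized coordination complexity of the mixed problem with the solver (1), up to polylogarithmic factors. Sequentially, a tolerance finer than $\Theta(\epsilon)$ gains at most such factors. In parallel it gains a polynomial factor, and the cost of inexactness is linear in $t$ for packing constraints and quadratic in $t$ for covering constraints.

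The two bounds do not match in their dependence on $\epsilon$, and we have not optimized the exponent in Theorem 1. Determining that dependence is a natural next question.
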